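# Observed information in mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator $\hat F_n$ of a mixing distribution $F_0$ can be taken to have finitely many atoms. One may thus treat it as a parametric fit, and compute a standard error for $\int a\,d\hat F_n$ from the observed information for its weights. We ask whether this recovers the semiparametric variance bound and the efficient influence curve. Under a consistency condition the bound is never underestimated in the limit, but it can be grossly overestimated even when the estimator is efficient. We give sufficient conditions for convergence, and prove convergence in two models. The first is interval censoring with a random number of inspections of finite mean. Here $F_0$ is continuous and strictly increasing, $a$ has a square integrable derivative with respect to the law of the observed endpoints, and closely spaced inspections are subject to a regularity condition. This establishes consistency of the Peto–Turnbull variance estimator for continuous inspection times. The second is the normal mixture on a compact interval, with known unequal variances bounded away from zero and infinity, infinitely supported $F_0$ and analytic $a$.

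## 1. Introduction

Consider a sample $X_1,\dots,X_n$ from a distribution $P$ with $\mu$-density $p_0=p_{F_0}$, where
$$p_F=\int k(\cdot,y)\,dF(y).$$
Each $k(\cdot,y)$, $y\in\mathcal Y$, is a probability density, and the probability measure $F_0$ is unknown. Let $P_n$ be the empirical distribution. We write $Pf=\int f\,dP$, and $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(P_n)$.

Let $\hat F_n$ be a maximum likelihood estimator with finite support $z_1,\dots,z_m$, and put $\hat p=p_{\hat F_n}$. It satisfies (Lindsay (1983))
$$D(y):=P_n\frac{k(\cdot,y)}{\hat p}\le1\ \text{ for all } y,\qquad D(z_j)=1. \tag{1.1}$$
For a bounded function $a$, we estimate $\theta_0=\int a\,dF_0$ by $\hat\theta_n=\int a\,d\hat F_n$.

Define
$$A_Fh=\frac{\int k(\cdot,y)h(y)\,dF(y)}{p_F},\qquad A^*b(y)=\int k(x,y)b(x)\,d\mu(x),$$
with $0/0=0$, and let $A=A_{F_0}$. The variance bound for $\theta_0$ is the square of
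$$\sigma=\sup\Big\{\int ah\,dF_0:\ h\in L_2(F_0),\ \int h\,dF_0=0,\ \|Ah\|\le1\Big\} \tag{1.2}$$
(Van der Vaart (1991)). If $\sigma<\infty$, the closure of $\{Ah:\int h\,dF_0=0\}$ contains a unique $b_0$ with $A^*b_0=a-\theta_0$, $F_0$-almost everywhere. This is the efficient influence curve, and $\|b_0\|=\sigma$. Often there is no formula for it.

Van de Geer (1997) gave conditions for the expansion
$$\hat\theta_n-\theta_0=P_nb_0+o_{\mathbf P}(n^{-1/2}). \tag{1.3}$$
She suggested that maximum likelihood might find the best influence curve by itself, in the form of the efficient influence curve $b_{\hat F_n}$ at the fitted distribution. Since $\hat F_n$ need not dominate $F_0$, her proof sets this curve aside and works at the unobservable $\alpha\hat F_n+(1-\alpha)F_0$. We return to the fitted distribution: *does the finite mixture $\hat F_n$ reveal $b_0$ and $\sigma$?*

The version of practical interest uses observed information, because $\mu$ may involve an unknown design distribution. For a signed measure $\nu$ on $\{z_1,\dots,z_m\}$ of total mass zero, the second derivative of $-P_n\log p_{\hat F_n+t\nu}$ at $t=0$ is $\|p_\nu/\hat p\|_n^2$. Let $\mathcal N_n$ be the set of such $\nu$ with $\|p_\nu/\hat p\|_n\le1$, and put
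$$\hat\sigma_n=\sup_{\nu\in\mathcal N_n}\int a\,d\nu. \tag{1.4}$$
Then $\hat\sigma_n/\sqrt n$ is the standard error obtained by inverting the observed information for the weights and applying the delta method. If $\hat\sigma_n<\infty$, there is a unique $\hat b_n$ in the subspace $\{p_\nu/\hat p\}$ of $L_2(P_n)$ such that
$$P_n\Big(\hat b_n\frac{p_\nu}{\hat p}\Big)=\int a\,d\nu\quad\text{for all such }\nu, \tag{1.5}$$
and $\|\hat b_n\|_n=\hat\sigma_n$. This is $b_{\hat F_n}$, computed with $dP_n/\hat p$ in place of $d\mu$. Our question is whether
$$\hat\sigma_n\to\sigma\quad\text{and}\quad\|\hat b_n-b_0\|_n\to0\quad\text{in probability.} \tag{1.6}$$

For interval censored data, inverting the observed information was proposed by Peto (1973) and Turnbull (1976). Parametric theory applies when there are finitely many possible inspection times; see Gentleman and Geyer (1994) and Yu, Schick, Li and Wong (1998). Beyond that case, the consistency results we know of use a tuning parameter. Murphy and Van der Vaart (1999) take a second difference of the profile likelihood, with a step of order at least $n^{-1/2}$. Huang, Zhang and Hua (2012) and Ackerberg, Chen and Hahn (2012) use a sieve chosen by the statistician. In (1.4) the step is zero, and the sieve is selected by the same data through unpenalized maximization. Its dimension typically grows, and nothing obviously keeps the information matrix away from singularity. For the value of an isotonic regression at a point, the analogous studentization by the size of the fitted block has a nonstandard limit (Deng, Han and Zhang (2021)).

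We prove (1.6) for a large class of interval censoring schemes (Theorem 4.1) and for normal mixtures on a compact interval (Theorem 4.6). The first proof rests on a lower bound for the observed information that holds for every interval censored data set (Lemma 4.2). It needs no rate of convergence and no lower bound on the jumps of $\hat F_n$.

We neither use nor prove (1.3). When both (1.3) and (1.6) hold and $\sigma>0$,
$$\sqrt n\,(\hat\theta_n-\theta_0)/\hat\sigma_n\to N(0,1)\quad\text{in distribution,}$$
so the parametric Wald interval is valid. Under further smoothness assumptions, (1.3) is known for current status data (Groeneboom and Wellner (1992), Van de Geer (1997)) and for two inspections (Geskus and Groeneboom (1997, 1999)).

Section 2 contains the general theorem. Section 3 discusses its conditions, and shows that (1.3) does not imply (1.6). The two models are treated in Section 4.

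## 2. Convergence of the observed information

We say that random functions $f_n$ tend to $f$ *in measure* if $(P+P_n)(1\wedge|f_n-f|)=o_{\mathbf P}(1)$. Measurability of suprema is taken for granted. Let
$$\mathcal U_n=\{p_\nu/p_0:\ \nu\in\mathcal N_n\}.$$

**Condition 1** (consistency). *We have $\hat p/p_0\to1$ in measure. There is a set $\mathcal H$ of bounded functions, dense in $\{h\in L_2(F_0):\int h\,dF_0=0\}$, with the following property. For each $h\in\mathcal H$ there are uniformly bounded random functions $h_n$ with $\int h_n\,d\hat F_n=0$, such that $A_{\hat F_n}h_n\to Ah$ in measure and $\int ah_n\,d\hat F_n\to\int ah\,dF_0$ in probability.*

**Condition 2** (unbiasedness everywhere). *We have $\sigma<\infty$ and, taking $b_0=0$ on $\{p_0=0\}$,*
$$A^*b_0(y)=a(y)-\theta_0\quad\text{for every }y\in\mathcal Y.$$

**Condition 3** (sparsity). *There are non-random VC-subgraph classes $\mathcal G_n$ of index $o(n)$ such that*
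$$\sup_{u\in\mathcal U_n}\inf_{g\in\mathcal G_n}(P+P_n)(1\wedge|u-g|)=o_{\mathbf P}(1).$$

**Condition 4** (uniform integrability). *For $b=b_0$ and every $\epsilon>0$,*
$$\lim_{\lambda\to\infty}\limsup_{n\to\infty}\mathbf P\Big(\sup_{u\in\mathcal U_n}\int_{|u|>\lambda}|bu|\,dP>\epsilon\Big)=0. \tag{2.1}$$

**Theorem 2.1.** *Suppose Condition 1 holds.*

(a) *For every $s<\sigma$ we have $\mathbf P(\hat\sigma_n>s)\to1$, also when $\sigma=\infty$. If $\sigma<\infty$ and $\hat\sigma_n\le\sigma+o_{\mathbf P}(1)$, then (1.6) holds.*

(b) *If Condition 2 holds and $b_0$ is bounded, then $b_{\hat F_n}$ exists and $\int(b_{\hat F_n}-b_0)^2\hat p\,d\mu=o_{\mathbf P}(1)$.*

(c) *If Conditions 2–4 hold, then (1.6) holds.*

We isolate the main step for later use.

**Lemma 2.2.** *Under Conditions 1 and 3, every $b\in L_2(P)$ satisfying (2.1) has*
$$\sup_{u\in\mathcal U_n}P(bu)\le\|b\|+o_{\mathbf P}(1).$$

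*Proof.* Write $[u]_\lambda$ for $u$ truncated to $[-\lambda,\lambda]$. By (2.1), it suffices to prove the bound for $P(b[u]_\lambda)$ with $\lambda$ fixed.

If $\mathcal G_n$ has index $V_n$, the expected supremum of $|(P_n-P)(b[g]_\lambda)|$ over $g\in\mathcal G_n$ is at most $C\lambda\|b\|\sqrt{V_n/n}$ (Van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1). Hence Condition 3 and Cauchy–Schwarz give
$$P(b[u]_\lambda)=P_n(b[u]_\lambda)+o_{\mathbf P}(1),$$
uniformly on $\mathcal U_n$. At the observations, $u=v\hat p/p_0$ with $\|v\|_n\le1$, and
$$|[u]_\lambda-[v]_\lambda|\le\lambda\,(1\wedge|\log(\hat p/p_0)|).$$
By Condition 1, $\|[u]_\lambda\|_n\le1+o_{\mathbf P}(1)$ uniformly. Apply Cauchy–Schwarz once more. □

*Proof of Theorem 2.1.* For $h\in\mathcal H$, put $v_n=A_{\hat F_n}h_n$. These functions are uniformly bounded, so $v_n\to Ah$ in $L_2(P+P_n)$, in probability.

(a) We may take $s\ge0$. Choose $h\in\mathcal H$ with $\int ah\,dF_0>s\|Ah\|$. With probability tending to one, $\int ah_n\,d\hat F_n>s\|v_n\|_n$, which forces $\hat\sigma_n>s$.

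Under the additional assumption, therefore, $\hat\sigma_n\to\sigma$. For any $h\in\mathcal H$, (1.5) now gives
$$\|\hat b_n-v_n\|_n^2=\hat\sigma_n^2-2\int ah_n\,d\hat F_n+\|v_n\|_n^2\ \to\ \|b_0-Ah\|^2.$$
Also $\|v_n-b_0\|_n\to\|Ah-b_0\|$. This limit can be made arbitrarily small by the choice of $h$.

(b) Let $d\hat P=\hat p\,d\mu$, and let $\Pi$ be the projection in $L_2(\hat P)$ onto the span of the functions $k(\cdot,z_j)/\hat p$. Then $A^*\Pi b_0(z_j)=A^*b_0(z_j)=a(z_j)-\theta_0$, so
$$b_{\hat F_n}=\Pi b_0-\hat Pb_0.$$
By Scheffé's lemma, $\hat P\to P$ in total variation, in probability. Thus $\hat Pb_0\to0$ and
$$\hat P(b_0-\Pi b_0)^2\le\hat P(b_0-v_n)^2\to\|b_0-Ah\|^2,$$
which is again arbitrarily small.

(c) By Condition 2, $\hat\sigma_n=\sup_{u\in\mathcal U_n}P(b_0u)$. Use Lemma 2.2 and part (a). □

## 3. Comments on Conditions 1–4

### 3.1. On Condition 1

Let $\mathcal Y$ be a separable metric space, and suppose $\hat F_n\to F_0$ weakly, in probability. Suppose also that $a$ and, for $P$-almost every $x$, the function $k(x,\cdot)$ are bounded and $F_0$-almost everywhere continuous. Then Condition 1 holds.

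Indeed, take $h$ bounded and continuous, and $h_n=h-\int h\,d\hat F_n$. The maps $F\mapsto p_F(x)/p_0(x)$ and $F\mapsto A_Fh(x)$ are continuous at $F_0$ for $P$-almost every $x$. Their oscillations over a shrinking neighbourhood of $F_0$, truncated at one, therefore tend to zero in $L_1(P)$. Apply the law of large numbers for each fixed neighbourhood.

Our formulation also allows $F_0$ to be only partly identified, as it may be in Example 4.1.

### 3.2. On Condition 2

The equation holds $F_0$-almost everywhere whenever $\sigma<\infty$. It extends to all $y$ if, for instance, $F_0$ has full support and both sides are continuous.

The extension cannot be dispensed with. Let $\mathcal Y=\{1,2,3\}$, $F_0\{1\}=F_0\{3\}=1/2$ and $a(y)=1\{y=1\}$. Observe $T$ and $\beta=1\{Y\le T\}$, where $T$ is uniform on $\{1,2\}$ and independent of $Y\sim F_0$. Then $b_0=\beta-1/2$ and $\sigma^2=1/4$, and the equation fails at $y=2$. With probability tending to $1/2$, the estimator has an atom at $2$. On that event $\hat\sigma_n^2=1/2+o_{\mathbf P}(1)$.

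### 3.3. On Condition 3

For interval censoring, this follows from $m=o_{\mathbf P}(n)$. On a countable sample space it always holds: take for $\mathcal G_n$ all functions supported by the first $\lfloor\sqrt n\rfloor$ points.

### 3.4. On Condition 4

This condition excludes directions that change $\int a\,dF$ mainly through a part of the sample space that the data have missed. Such directions can occur even if $\hat F_n$ is unique and (1.3) holds.

Let $Y=(J,S)\in\{1,2,\dots\}\times\{-1,1\}$ and $a(Y)=S$. We observe $(J,\eta,c)$. Given $Y$, the variable $\eta$ equals $1$ or $2^{-J}$ with equal probabilities, and $c$ is then a random sign with mean $\eta S$. Under $F_0$, let $J=j$ with probability $2^{-j}$, and let $S$ be an independent fair sign. One finds
$$b_0=\frac{2\eta c}{1+4^{-J}}=Ah,\qquad h=\frac{2S}{1+4^{-J}}.$$

The estimator gives class $j$ its observed frequency $N_j/n$. The fitted mean $\hat\rho_j$ of $S$ in an observed class is the unique maximizer on $[-1,1]$ of $\sum\log(1+\rho\eta_ic_i)$, the sum running over that class. Conditions 1–3 hold by the preceding remarks.

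The second derivative of this sum is at most $-\sum\eta_i^2/4$, so
$$|\hat\rho_j|\le1\wedge\frac{4|\sum\eta_ic_i|}{\sum\eta_i^2}.$$
Given the $N_j$, the $\hat\rho_j$ are independent and symmetric, and by this bound their variances are at most $C/N_j$. The classes $j>j_0$ thus contribute a centred term of variance at most $C2^{-j_0}/n$ to $\hat\theta_n=\sum_jN_j\hat\rho_j/n$. Each of the other classes is a regular parametric problem. Letting $j_0\to\infty$ proves (1.3).

Now take $j=\lceil\log_2n\rceil$. With probability bounded away from zero, this class consists of two observations, with $\eta=2^{-j}$ and opposite signs. Then $\hat\rho_j=0$, and the direction $d\nu=S\,1\{J=j\}\,d\hat F_n$ gives
$$\hat\sigma_n^2\ge\frac{(2/n)^2}{2\cdot4^{-j}/n}\ge2n.$$
So the reported standard error of an efficient estimator need not even tend to zero.

## 4. Examples

### Example 4.1: interval censored observations

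Let $\mathcal Y=(0,1]$. A subject is inspected at times $0<T_1<\dots<T_K<1$, where $K\ge1$, $EK<\infty$, and the whole schedule is independent of $Y\sim F_0$. Put $T_0=0$ and $T_{K+1}=1$. We observe the interval $X=(L,R]$ among the $(T_{j-1},T_j]$ that contains $Y$. Thus
$$k((l,r],y)=1\{l<y\le r\},$$
and $\mu$ is the expected counting measure of the intervals $(T_{j-1},T_j]$. Call $(l,r]$ *inner* if $0<l<r<1$.

Let $\Gamma(B)=P(L\in B)+P(R\in B)$ for $B\subset(0,1)$, and let $\Gamma_n$ be its empirical version. We use any maximum likelihood estimator in which no two atoms belong to exactly the same observed intervals. This is the usual convention of at most one atom in each innermost interval.

**Theorem 4.1.** *Let $F_0$ be continuous and strictly increasing on $[0,1]$, and let*
$$a(y)=a_0+\int_{(0,y)}\phi\,d\Gamma,\qquad\phi\in L_2(\Gamma). \tag{4.1}$$
*Then $\sigma<\infty$. Moreover, (1.6) holds under any one of the following assumptions.*

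(i) *$E\sum_{j=2}^K\big(F_0(T_j)-F_0(T_{j-1})\big)^{-1}<\infty$.*

(ii) *$T_1$ and $T_K$ have bounded densities with respect to $F_0$. On the inner intervals, $\mu$ has a bounded density with respect to $F_0\times F_0$, which is bounded away from zero on $\{0<r-l<\epsilon\}$ for some $\epsilon>0$.*

(iii) *$b_0$ is bounded.*

Assumption (i) covers current status data and separated inspections, whose law need not have a density. Assumption (ii) allows inspections arbitrarily close together. Condition (4.1) covers a restricted mean whenever $\Gamma$ has a density bounded away from zero up to the restriction time. The theorem applies to the singular design $T_2=T_1+1$ of Example 4.2 in Van de Geer (1997), after rescaling, under her conditions (4.3) and (4.4).

For current status data, $\Gamma$ is the law of the inspection time, and (1.4) becomes
$$\frac{\hat\sigma_n^2}{n}=\sum_{j=1}^{m-1}\frac{\hat F_n(z_j)(1-\hat F_n(z_j))}{n_j}\,\big(a(z_{j+1})-a(z_j)\big)^2,$$
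where $z_1<\dots<z_m$ and $n_j$ counts the inspections in $[z_j,z_{j+1})$.

For the proof, transform time so that $F_0$ is uniform. All functions $H$ below vanish at $0$ and $1$. Write
$$\nabla H=H(r)-H(l),\qquad\mathcal E(H)=\int\frac{(\nabla H)^2}{p_0}\,d\mu=\Big\|\frac{\nabla H}{p_0}\Big\|^2.$$
If $\nu$ has total mass zero and $H(t)=\nu(0,t]$, then
$$p_\nu=\nabla H,\qquad\int a\,d\nu=-\int H\phi\,d\Gamma. \tag{4.2}$$
We identify $\nu$ with $H$.

The first lemma reads the likelihood equations as defining an inspection scheme, for which the observed information is the expected information. Viewing such equations as a coarsening mechanism goes back to Gill, Van der Laan and Robins (1997). Representing a flow by a random path is a standard device for electrical networks (Lyons and Peres (2016)).

**Lemma 4.2.** *For every data set and every $H\in\mathcal N_n$,*
$$\int H^2\,d\Gamma_n\le\frac12\Big\|\frac{\nabla H}{\hat p}\Big\|_n^2. \tag{4.3}$$
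*For every Borel function $H$,*
$$\int H^2\,d\Gamma\le\frac12\,\mathcal E(H). \tag{4.4}$$

*Proof.* Form a directed graph with vertices
$$B_0=[0,z_1),\qquad B_j=[z_j,z_{j+1})\ \ (0<j<m),\qquad B_m=[z_m,1].$$
The functions $H$ and $\hat F_n$ are constant on each vertex, and $H=0$ on $B_0$ and $B_m$. Observation $i$ is an edge from the vertex containing $L_i$ to the vertex containing $R_i$. It points strictly to the right, since $\hat p_i:=\hat p(X_i)>0$. Give it weight $1/(n\hat p_i)$.

By (1.1), the edges passing over $z_j$ have total weight one, for every $j$. Subtracting consecutive equations shows that the weights form a unit flow from $B_0$ to $B_m$. Start at $B_0$, and leave each vertex along an edge chosen with probability proportional to its weight. By induction from left to right, the resulting path $\gamma$ uses edge $i$ with probability $1/(n\hat p_i)$.

Along every path, $\sum_{i\in\gamma}\hat p_i=1$. At each of its vertices, therefore,
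$$H^2\le\frac14\Big(\sum_{i\in\gamma}|\nabla H(X_i)|\Big)^2\le\frac14\sum_{i\in\gamma}\frac{\nabla H(X_i)^2}{\hat p_i}.$$
Consequently
$$\sum_{i\in\gamma}\hat p_i\big(H(L_i)^2+H(R_i)^2\big)\le\frac12\sum_{i\in\gamma}\frac{\nabla H(X_i)^2}{\hat p_i}.$$
The expectation over $\gamma$ is (4.3). For (4.4), use the path $T_0,\dots,T_{K+1}$ and replace $\hat p$ by $p_0$. □

Next we pass from $\Gamma_n$ to $\Gamma$.

**Lemma 4.3.** *There are random functions $W_n\ge1$ with $\sup_{n,t}EW_n(t)^2<\infty$ such that, for all $H\in\mathcal N_n$ and $\chi\in L_2(\Gamma)$,*
$$\int|H\chi|\,d\Gamma\le\Big(\int\chi^2W_n\,d\Gamma\Big)^{1/2},\qquad\int|H|^{4/3}\,d\Gamma\le\Big(\int W_n^2\,d\Gamma\Big)^{1/3}. \tag{4.5}$$

*Proof.* Put
$$W_n(t)=1\vee\sup_{B\ni t}\frac{n\Gamma(B)}{1\vee n\Gamma_n(B)},$$
where $B$ runs over the subintervals of $(0,1)$. Split $\Gamma(B)$ into four terms, according to whether the endpoint is $L$ or $R$ and whether or not it exceeds $t$. Each term is the probability of an event from a nested family. By the quantile transformation, its contribution to the supremum is stochastically bounded by $\max_{1\le j\le n}nU_{(j+1)}/j$. Here the $U_{(j)}$ are uniform order statistics and $U_{(n+1)}=1$. The binomial Chernoff bound gives
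$$\mathbf P(nU_{(j+1)}>xj)\le e^{-xj/8},\qquad x\ge2,$$
and the moment bound follows.

By our convention on the atoms, each $B_j$ with $0<j<m$ contains an observed endpoint. Hence $W_n\ge\Gamma(B_j)/\Gamma_n(B_j)$ on $B_j$, and (4.3) gives $\int H^2W_n^{-1}\,d\Gamma\le1/2$. Both inequalities in (4.5) now follow from Hölder's inequality. □

**Lemma 4.4.** *Condition 1 holds, $m=o_{\mathbf P}(n)$, and Condition 3 holds.*

*Proof.* *Consistency.* Schick and Yu (2000) proved that, when $EK<\infty$, $\hat F_n\to F_0$ almost surely in $L_1$ of the expected counting measure of the inspection times. That measure is at least $\Gamma$. Since $|\hat F_n-F_0|$ has variation at most two, the Glivenko–Cantelli theorem gives convergence in $L_1(\Gamma_n)$ as well. As $p_0>0$, it follows that $\hat p/p_0\to1$ in measure.

Take $\mathcal H=\{\Psi':\Psi\in C_c^\infty(0,1)\}$ and $h_n=d\Psi(\hat F_n)/d\hat F_n$. Then $|h_n|\le\sup|\Psi'|$,
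$$A_{\hat F_n}h_n=\frac{\nabla\Psi(\hat F_n)}{\hat p},\qquad\int ah_n\,d\hat F_n=-\int\Psi(\hat F_n)\phi\,d\Gamma.$$
Both have the limits required in Condition 1.

*The number of atoms.* Move each atom to the smallest right endpoint of the observed intervals containing it. It leaves none of those intervals, and by (1.1) it enters no new one. We obtain $m$ distinct right endpoints at which $D=1$, and call these *marked*. Let
$$S(y)=\sum_{i=1}^n\frac{1\{L_i<y\le R_i\}}{p_0(X_i)}.$$

Fix $Q\ge1$. Using at most $3n/Q$ non-random cut points, divide $(0,1)$ into open cells whose length and $\Gamma$-measure are at most $Q/n$. Let $N_I=n\Gamma_n(I)$, and let $m_I$ be the number of marked points in cell $I$. Call $I$ *bad* if
$$P(L\in I,R\in I)>\frac1n\qquad\text{or}\qquad\sum_{i:\ L_i\in I\text{ or }R_i\in I}\Big|\frac1{\hat p(X_i)}-\frac1{p_0(X_i)}\Big|>\frac14.$$

There are at most $nP(R-L\le Q/n)=o(n)$ cells of the first kind. For any $\epsilon>0$, a cell of the second kind either has $N_I>1/(4\epsilon)$ or has a summand exceeding $\epsilon$. At most $8\epsilon n$ cells have the former property, and by consistency $o_{\mathbf P}(n)$ have the latter. So there are $o_{\mathbf P}(n)$ bad cells. Since $E\sum_IN_I^2=O(nQ)$, Cauchy–Schwarz shows that they contain $o_{\mathbf P}(n)$ marked points.

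Two marked points $R_i<R_j$ in the same good cell satisfy
$$|S(R_j)-S(R_i)|\le1/4. \tag{4.6}$$
We count all pairs with this property in cells that are not of the first kind. Given $X_i$ and $X_j$, the difference in (4.6) is a constant plus $n-2$ independent terms. Each term is either zero or at least one in absolute value. It is nonzero with a probability $\rho$ satisfying
$$\Gamma[R_i,R_j)-2/n\le\rho\le Q/n.$$

We use the Kolmogorov–Rogozin inequality (Rogozin (1961)): if each of $N$ independent variables gives probability at most $1-\rho$ to every interval of length $1/2$, then their sum gives probability at most $C(N\rho)^{-1/2}$ to every such interval. For large $n$, the conditional probability of (4.6) is therefore at most $C(n\Gamma[R_i,R_j))^{-1/2}$. The law of $R_i$ on $(0,1)$ is at most $\Gamma$, so the expected number of pairs is at most
$$Cn^2\int_0^{Q/n}(ns)^{-1/2}\,ds=2Cn\sqrt Q.$$
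Hence $E\sum_{I\text{ good}}m_I^2\le C'n\sqrt Q$, with $C'$ universal. There are at most $4n/Q$ cells, so
$$E\sum_{I\text{ good}}m_I\le C''nQ^{-1/4}.$$
At most $3n/Q+1$ marked points lie outside the cells. Since $Q$ is arbitrary, $m=o_{\mathbf P}(n)$.

*Condition 3.* Choose non-random $m_n=o(n)$ with $\mathbf P(m\le m_n)\to1$. Let $\mathcal G_n$ consist of all $p_\nu/p_0$ for which $\nu$ has at most $m_n$ atoms. Relative to the endpoints of $N$ given intervals, the atoms can be placed in at most $\binom{2N+m_n}{m_n}$ ways. Each placement gives a linear space of dimension at most $m_n$, whose subgraphs pick out at most $(eN/m_n)^{m_n}$ subsets of $N\ge m_n$ points. The product of these two numbers is less than $2^N$ when $N$ is a sufficiently large multiple of $m_n$. So the index is $O(m_n)$. □

Assumptions (i)–(iii) enter only through the next lemma. It shows that rough directions do not increase the bound (1.2).

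**Lemma 4.5.** *Under (i), (ii) or (iii), every $H\in L_2(\Gamma)$ with $\mathcal E(H)<\infty$ satisfies*
$$\Big|\int H\phi\,d\Gamma\Big|\le\sigma\,\mathcal E(H)^{1/2}. \tag{4.7}$$

*Proof.* Truncation does not increase $\mathcal E$, so we may assume that $H$ is bounded. For $H\in C_c^\infty(0,1)$, (4.7) follows from (1.2) with $h=H'$. By (4.4), it extends to every $H$ that such functions approximate in $\mathcal E$.

Under (i), the measure $d\mu/p_0$ is finite on the inner intervals. Use $(\nabla H)^2\le2H(l)^2+2H(r)^2$ there, and keep the other terms of $\mathcal E$ as they are. This gives
$$\mathcal E(H)\le\int H^2\,d\Gamma'$$
for a measure $\Gamma'$ that is finite on compact subsets of $(0,1)$. The right side is finite when $H$ is bounded and $\mathcal E(H)<\infty$. Since $C_c^\infty(0,1)$ is dense in $L_2(\Gamma')$, the approximation is possible.

Under (ii), let $\chi=1_{[\delta,1-\delta]}$. On inner intervals,
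$$|\nabla((1-\chi)H)|\le(1-\chi(r))|\nabla H|+|\nabla\chi|\sup|H|,$$
and the integral of $(\nabla\chi)^2/p_0$ over these intervals is $O(\delta\log(1/\delta))$. Dominated convergence for the remaining terms gives $\mathcal E((1-\chi)H)\to0$ as $\delta\to0$. We may thus assume that $H$ has compact support in $(0,1)$, and extend it by zero to the real line. The lower bound on the density gives
$$\mathcal E^*(H):=\int H^2\,dt+\iint_{0<r-l<1}\frac{(H(r)-H(l))^2}{r-l}\,dl\,dr<\infty.$$
By Plancherel's theorem, $\mathcal E^*$ is a weighted squared $L_2$ norm of the Fourier transform. Hence mollifications of $H$ converge to $H$ in $\mathcal E^*$. The upper bounds on the densities give $\mathcal E\le C\mathcal E^*$ for functions supported in a fixed compact subset of $(0,1)$, so they also converge in $\mathcal E$.

Under (iii), both $A^*b_0$ and $a$ are left continuous, so Condition 2 holds. Therefore
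$$\int b_0\nabla H\,d\mu=-\int H\phi\,d\Gamma$$
for $H=1_{[y,y')}$, $0<y<y'\le1$. Each side integrates $H$ against a finite signed measure on $(0,1)$. The identity thus holds for every bounded $H$, and Cauchy–Schwarz gives (4.7). □

*Proof of Theorem 4.1.* By (4.2) and (4.4), $\sigma^2\le\frac12\int\phi^2\,d\Gamma<\infty$.

For a bounded function $f$ of the interval, define a bounded function $\phi_f$ by
$$\int H\phi_f\,d\Gamma=P(f\nabla H),\qquad H\in L_2(\Gamma).$$
Fix $s>\sigma$. The convex set $\{\phi_f:\ f\text{ bounded},\ \|fp_0\|\le s\}$ has support function $H\mapsto s\,\mathcal E(H)^{1/2}$. By Lemma 4.5 and the Hahn–Banach theorem, its closure in $L_2(\Gamma)$ contains $-\phi$. Given $\epsilon>0$, we can therefore choose a bounded $f$ with
$$\|fp_0\|\le s,\qquad\int(\phi+\phi_f)^2\,d\Gamma\le\epsilon.$$

The function $b=fp_0$ satisfies (2.1). Indeed, for $u=\nabla H/p_0$ we have $bu=f\nabla H$, and (4.5) gives
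$$\sup_{H\in\mathcal N_n}P|\nabla H|^{4/3}=O_{\mathbf P}(1).$$
Moreover,
$$\{|u|>\lambda\}\subset\{|\nabla H|>\sqrt\lambda\}\cup\{p_0<1/\sqrt\lambda\}.$$
So (2.1) follows from the inequalities of Markov and Hölder.

Lemmas 2.2, 4.3 and 4.4 now give
$$\begin{aligned}\hat\sigma_n&=\sup_{H\in\mathcal N_n}\Big(P(f\nabla H)-\int H(\phi+\phi_f)\,d\Gamma\Big)\\&\le s+o_{\mathbf P}(1)+\Big(\int(\phi+\phi_f)^2W_n\,d\Gamma\Big)^{1/2}.\end{aligned}$$
The last term has second moment at most $C\epsilon$. Since $\epsilon>0$ and $s>\sigma$ are arbitrary, $\hat\sigma_n\le\sigma+o_{\mathbf P}(1)$. Theorem 2.1(a) completes the proof. □

### Example 4.2: normal convolution with unequal variances

Let $\mathcal Y=[-M,M]$, and observe $X=(W,S)$ with $W=Y+SZ$. The variables $Y$, $S$ and $Z$ are independent, $Z$ is standard normal, and $S$ has an arbitrary distribution on $[s_0,s_1]\subset(0,\infty)$. Thus $k((w,s),y)=\varphi_s(w-y)$, where $\varphi_s$ is the $N(0,s^2)$ density, and $\mu$ is the product of Lebesgue measure and the law of $S$. The likelihood is maximized over distributions on $\mathcal Y$.

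In this model one may also treat the locations of the atoms in $(-M,M)$ as parameters. Let $\tilde\sigma_n$ be the analogue of $\hat\sigma_n$ obtained from the full Hessian in these locations and the weights.

**Theorem 4.6.** *Suppose that $F_0$ has infinite support and that $a$ is real analytic on a neighbourhood of $\mathcal Y$. Then $\hat\sigma_n$ and $\tilde\sigma_n$ both converge in probability to $\sigma\in[0,\infty]$. If $\sigma<\infty$, then (1.6) holds.*

For polynomial $a$ we have $\sigma<\infty$, since Hermite polynomials provide an unbiased estimator with finite variance.

The proof bounds the number of atoms by counting zeros of an entire function, as in Polyanskiy and Wu (2020). Their order $\log n$ is not small enough here, and Step 2 improves it in our compact setting. Hermite expansions and moment comparison by interpolation are familiar tools for normal mixtures; see Wu and Yang (2020).

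*Proof.* All random bounds below hold with probability tending to one, and the factors $n^{o(1)}$ are non-random.

Let $dQ=\varphi_s(w)\,d\mu$ and $\omega=\varphi_s(w)/p_0(x)$, so that $|\log\omega|\le C(1+|w|)$. With $\mathrm{He}_j$ the monic Hermite polynomials, put
$$g_j=\frac{s^{-j}\,\mathrm{He}_j(w/s)}{\sqrt{j!}},\qquad e_j=\omega g_j.$$
Then
$$\frac{k(\cdot,y)}{p_0}=\sum_{j\ge0}\frac{y^j}{\sqrt{j!}}\,e_j. \tag{4.8}$$
The $g_j$ are orthogonal in $L_2(Q)$, with $Qg_j^2\ge s_1^{-2j}$. Hypercontractivity gives $\|g_j\|_{L_8(Q)}\le(\sqrt7/s_0)^j$ (Janson (1997), Theorem 5.10).

Let $B=2(1\vee\sqrt7/s_0)$. For $f=\sum c_je_j$, write
$$|f|_B=\sum B^j|c_j|,\qquad f^{\ge J}=\sum_{j\ge J}c_je_j.$$
By Hölder's inequality, $\|e_j\|_{L_4(P)}\le C(B/2)^j$. Hence $G=\sum B^{-j}|e_j|$ belongs to $L_4(P)$, and $\sum_{j,l}B^{-j-l}|(P_n-P)(e_je_l)|$ has expectation $O(n^{-1/2})$. Simultaneously for all $f$ and $f'$, therefore,
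$$|f|\le|f|_B\,G,\qquad|(P_n-P)(ff')|\le n^{-1/2+o(1)}|f|_B|f'|_B. \tag{4.9}$$

If $f=\omega g$ and $f^{\ge J}=0$, orthogonality and Cauchy–Schwarz give
$$C^{-J}|f|_B^4\le(Qg^2)^2\le Q(\omega g^2)\,Q(g^2/\omega)\le C\|f\|^2|f|_B^2.$$
Thus, for non-random $J=O(\log n/\log\log n)$ and all $f$ with $|f|_B<\infty$,
$$|f|_B\le n^{o(1)}\big(\|f\|+|f^{\ge J}|_B\big). \tag{4.10}$$
By (4.9), the same holds with $\|f\|_n$ in place of $\|f\|$.

*Step 1: the fitted density.* Put $r=\hat p/p_0$ and $u=r-1$. Take $J=\lceil4\log n/\log\log n\rceil$, so that $J!=n^{4+o(1)}$. By (4.8), the coefficients of $u$ and of the constant function $1$ are bounded by $2M^j/\sqrt{j!}$. Hence
$$|u^{\ge J}|_B+|1^{\ge J}|_B\le n^{-2+o(1)}.$$
Integrating (1.1) against $F_0$ gives $P_n(1/r)\le1$. Since $Pu=0$,
$$P_n(u^2/r)=P_n(u-1+1/r)\le(P_n-P)u\le n^{-1/2+o(1)}|u|_B.$$
Also $\max_i|W_i|\le C\sqrt{\log n}$, so $\max_ir(X_i)\le n^{o(1)}$. Together with the empirical version of (4.10), this yields
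$$|u|_B\le n^{-1/2+o(1)},\qquad P_n(u^2/r)\le n^{-1+o(1)}. \tag{4.11}$$
In particular, the moments of $\hat F_n$ converge to those of $F_0$. Condition 1 follows from Section 3.1.

*Step 2: the number of atoms.* Choose $f=\sum_{j\le J}c_je_j$ with $\|f\|=1$, orthogonal in $L_2(P)$ to $e_0,\dots,e_{J-1}$. Then $|f|_B\le n^{o(1)}$, $Pf^4\le n^{o(1)}$ and $Pf\to0$. By Lyapunov's theorem, $\sqrt n(P_n-P)f$ is asymptotically standard normal.

Since $1/r=1-u+u^2/r$,
$$P_n(f/r)-Pf=(P_n-P)f-P(fu)-(P_n-P)(fu)+P_n(fu^2/r).$$
The last three terms are at most $n^{-3/4+o(1)}$ in absolute value. This follows from orthogonality, (4.9), (4.11) and $\max_iG(X_i)\le n^{1/4}$. So the left side exceeds $n^{-2/3}$ in absolute value.

Put $d_j=P_n(e_j/r)-Pe_j$. We conclude that $|d_j|\ge1/n$ for some $j\le J$. By (4.8), the entire function $D-1$ has the expansion $\sum d_j\zeta^j/\sqrt{j!}$, and Cauchy's estimate gives
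$$\max_{|\zeta|=1}|D(\zeta)-1|\ge n^{-4}.$$
On the circle $|\zeta|=\sqrt{\log n}$ we have $|k(X_i,\zeta)|\le n^Ck(X_i,0)$. As $D(0)\le1$, it follows that $|D-1|\le2n^C$ there. The maximum principle for $(D(\zeta)-1)/\prod_j(\zeta-z_j)$ now gives
$$\frac{n^{-4}}{(1+M)^m}\le\frac{2n^C}{(\sqrt{\log n}-M)^m},$$
and hence
$$m\le C'\,\frac{\log n}{\log\log n}. \tag{4.12}$$

*Step 3: comparison of the informations.* Let $\pi_j$ be the fitted weights. A direction $(\dot\pi,\dot z)$, with $\sum\dot\pi_j=0$ and $\dot z_j=0$ at boundary atoms, defines the functional
$$\nu(g)=\sum_j\big(\dot\pi_jg(z_j)+\pi_j\dot z_jg'(z_j)\big).$$
Put $p_\nu(x)=\nu(k(x,\cdot))$ and $f=p_\nu/p_0$. The coefficients of $f$ are $\nu(y^j)/\sqrt{j!}$.

The functional $\nu$ annihilates multiples of $\prod_j(y-z_j)^2$. By Newton's interpolation formula, the remainder of $y^j$ modulo this polynomial has coefficients whose absolute values sum to at most
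$$\sum_{l\le j}\binom jlM^{j-l}(1+M)^l=(1+2M)^j.$$
Therefore
$$|\nu(y^j)|\le(1+2M)^j\max_{l<2m}|\nu(y^l)|\le(1+2M)^j\sqrt{(2m)!}\;|f|_B.$$
By (4.12), $(2m)!\le n^C$. Taking for $J'$ a sufficiently large multiple of $\log n/\log\log n$, we get $|f^{\ge J'}|_B\le|f|_B/n$. Then (4.10) gives $|f|_B\le n^{o(1)}\|f\|$, uniformly over all directions.

Finally, $r^{-2}\ge1-2u$. By (4.9) and (4.11), uniformly over all directions,
$$\|p_\nu/\hat p\|_n^2\ge P_nf^2-2|f|_B^2\,|u|_B\,P_nG^3\ge(1-o(1))\|f\|^2. \tag{4.13}$$

*Step 4: conclusion.* At an interior atom, (1.1) gives $D'(z_j)=0$ and $D''(z_j)\le0$. Minus the second derivative of the average log-likelihood in the direction $(\dot\pi,\dot z)$ is thus
$$\|p_\nu/\hat p\|_n^2-\sum_j\pi_j\dot z_j^2D''(z_j)\ \ge\ \|p_\nu/\hat p\|_n^2, \tag{4.14}$$
with equality when $\dot z=0$. In particular $\hat\sigma_n\le\tilde\sigma_n$. If $\sigma=\infty$, Theorem 2.1(a) finishes the proof.

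If $\sigma<\infty$, then $A^*b_0(y)=\sum_jP(b_0e_j)y^j/\sqrt{j!}$ is entire. It agrees with $a-\theta_0$ on the infinite support of $F_0$, and hence on all of $\mathcal Y$. So
$$|\nu(a)|=|P(b_0f)|\le\sigma\|f\|.$$
By (4.13) and (4.14), $\hat\sigma_n\le\tilde\sigma_n\le\sigma+o_{\mathbf P}(1)$. Apply Theorem 2.1(a). □
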